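\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage{microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{apptheorem}{Theorem}
\newtheorem*{appprop}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\POVM}{\mathcal{H}_{\mathrm{POVM}}}
\newcommand{\E}{\mathbb{E}}

\title{Finite-Shot Generalization Guarantees in Quantum Learning\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score $\Tr(M\rho)$ of a binary quantum classifier can be accessed only through measurement outcomes. Catak (2026) bounded the population risk of a learned measurement $M$ in dimension $d$ by the risk observed on $n$ training states with $S$ shots each, for every bounded $L$-Lipschitz loss. That proof relies on McDiarmid's inequality, symmetrization, the contraction lemma, an estimate of a Rademacher complexity, and two union bounds. We replace this chain with one short induction on $n$, followed by one application of Markov's inequality. The induction step compares the measurement of largest generalization gap with an independent copy of itself, and thereby exchanges one training example for a linear term. The only concentration tool is Hoeffding's lemma for a single bounded random variable, whose proof is included. We obtain the theorem under its original hypotheses and with no loss in any constant. The same induction also gives the refined bound in the December 2026 revision of Catak's paper.
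\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}
% ============================================================

Each run of a binary quantum classifier returns one bit. If the classifier is the measurement operator $M$ and the input is the state $\rho$, that bit equals $1$ with the Born probability
\[
  p_M(\rho)=\Tr(M\rho).
\]
An experiment that evaluates $M$ on $n$ training states, with $S$ shots on each, spends $B=nS$ runs. The risk it reports can be too optimistic for two reasons.

\medskip\noindent\textbf{Finitely many states.}
The measurement may have been fitted to the states on which it is evaluated. This error has to be controlled uniformly over all measurements.

\medskip\noindent\textbf{Finitely many shots.}
The loss is evaluated at an observed frequency in place of $p_M(\rho)$. If the shots are fresh, this error has to be controlled only for the selected measurement.

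\medskip
The main theorem of Catak~\cite[Theorem~3.1]{catak} accounts for both. For an $L$-Lipschitz loss with values in $[0,1]$, it states that with probability at least $1-\delta$,
\begin{equation}
  R_\ell(M)\;\le\;\hat R_{n,S,\ell}(M)
  +\underbrace{2L\sqrt{\frac dn}}_{\text{sample term}}
  +\underbrace{L\sqrt{\frac{\log(4n/\delta)}{2S}}}_{\text{shot term}}
  +\underbrace{\sqrt{\frac{\log(2/\delta)}{2n}}}_{\text{confidence term}} .
  \label{eq:catak}
\end{equation}
Here $R_\ell$ is the population risk, $\hat R_{n,S,\ell}$ is the observed risk, and $d$ is the dimension. Most of the work behind~\eqref{eq:catak} lies in the uniformity over $M$, and it is done by two cited results, the Rademacher generalization theorem and the contraction lemma.

We prove~\eqref{eq:catak} without either result. The idea is to add an arbitrary linear function $\Tr((2M-I)A)$ to the generalization gap before maximizing over $M$. The resulting statement can be proved by induction: on average, the last example $(\rho,y)$ contributes no more than a change of $A$ to $A\pm L\rho$. When no examples remain, the statement is the Cauchy--Schwarz inequality.

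The paper makes two contributions.
\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item \textbf{A direct bound on the uniform gap.}
Proposition~\ref{prop:main} bounds the exponential moments of the largest generalization gap. One induction produces the sample term and the confidence term together.
\item \textbf{A short, self-contained proof of the finite-shot bound.}
Theorem~\ref{thm:main} follows by Markov's inequality and contains~\eqref{eq:catak}. Changing only the estimate for the shots gives the later, curvature-dependent bound of~\cite{catakrev} (Theorem~\ref{thm:curvature}).
\end{enumerate}

Section~\ref{sec:related} describes the earlier proofs and the origin of the ideas we use. Section~\ref{sec:system} states the model and the results, Section~\ref{sec:discussion} compares the arguments, and Section~\ref{sec:conclusion} concludes. The entire proof of~\eqref{eq:catak} is in Appendices~\ref{app:prop} and~\ref{app:main}.

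% ============================================================
\section{Related Work}
\label{sec:related}
% ============================================================

A proof of~\eqref{eq:catak} must answer three questions.
(Q1)~How is the unknown population risk removed from the supremum over $M$?
(Q2)~How is the nonlinear loss removed?
(Q3)~How is high probability over the sample obtained?
Table~\ref{tab:related} lists the answers.

\begin{table}[h]
\centering
\caption{Tools used for the finite-sample part of the bound. In~\cite{catak,catakrev}, the tools for Q1 and Q3 enter through the Rademacher generalization theorem.}
\label{tab:related}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Work} & \textbf{Q1} & \textbf{Q2} & \textbf{Q3}\\
\midrule
Catak~\cite{catak,catakrev} & Symmetrization & Contraction lemma & McDiarmid's inequality\\
\textbf{This work} & \multicolumn{2}{c}{The one-step inequality~\eqref{eq:step}} & Hoeffding's lemma\\
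\bottomrule
\end{tabular}
\end{table}

\paragraph{Finite-shot bounds~\cite{catak,catakrev,senge}.}
The model and the bound~\eqref{eq:catak} are from~\cite{catak}. The revision~\cite{catakrev} retains the Rademacher argument and remarks that its sample term can be halved. It also splits the shot error into a bias and a fluctuation, which removes the factor $\log n$. The removal of this factor is reported by Senge~\cite[Section~10.30.17]{senge} as well. Our proof yields the halved sample term and a shot term without $\log n$, but neither improvement is new.

\paragraph{Rademacher bounds~\cite{bartlett,cheng}.}
The general method is that of Bartlett and Mendelson~\cite{bartlett}; see~\cite[Chapter~9]{bandeira} for a recent account. Cheng, Hsieh and Yeh~\cite{cheng} showed that the Rademacher complexity of two-outcome measurements is $O(\sqrt{d/n})$.

\paragraph{Proofs of contraction~\cite{ledoux,meir,maurer}.}
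The argument closest to ours is Meir and Zhang's proof~\cite{meir} of the Ledoux--Talagrand contraction lemma~\cite{ledoux}, which Maurer~\cite{maurer} extended to vector-valued classes. It treats one summand at a time and orders two maximizers by their scores, and we borrow this device. There the two maximizers correspond to the two values of a random sign, so the process must be symmetrized first. Here they are a random maximizer and an independent copy of it, so the device applies to the generalization gap itself. Expressing the population risk through an independent copy of a hypothesis is familiar from information-theoretic generalization bounds~\cite{xu}.

\paragraph{Potential functions~\cite{rakhlin,foster}.}
Potentials of the form $\sqrt{\|A\|^2+n}$, and inductions that absorb one round at a time, are standard in online learning. They appear in the relaxations of Rakhlin, Shamir and Sridharan~\cite{rakhlin}; see also the Burkholder method of Foster, Rakhlin and Sridharan~\cite{foster}. Applying Hoeffding's lemma~\cite{hoeffding} to one variable at a time is the idea behind McDiarmid's inequality~\cite{mcdiarmid}.

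\paragraph{Summary.}
Our contribution is the proof: the direct derivation of~\eqref{eq:step}, and an induction hypothesis under which this one inequality leads to the full high-probability bound. We know of no earlier proof along these lines.

% ============================================================
\section{System Model and Main Results}
\label{sec:system}
% ============================================================

\subsection{Quantum Learning Setup}

The assumptions are those of~\cite{catak}.

\paragraph{Examples and hypotheses.}
An example $z=(\rho,y)$ consists of a $d\times d$ density matrix and a label in $\{0,1\}$. The training examples $z_i=(\rho_i,y_i)$, $i=1,\dots,n$, are independent with an arbitrary common law $\mathcal P$. Hypotheses belong to $\POVM=\{M:0\le M\le I\}$. The eigenvalues of $2M-I$ lie in $[-1,1]$, and those of $\rho$ form a probability vector, so the Frobenius norms satisfy
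\begin{equation}
  \|2M-I\|_F\le\sqrt d,\qquad \|\rho\|_F\le1 .
  \label{eq:norms}
\end{equation}

\paragraph{Finite-shot estimation.}
The learner may choose $M$ from the training examples in any measurable, possibly randomized, way. The choice is independent of the evaluation shots in the following sense: given the sample and $M$, the $S$ outcomes recorded for each $\rho_i$ are independent Bernoulli variables with mean $p_i=\Tr(M\rho_i)$. We write $\hat p_i$ for their average.

\paragraph{Loss function.}
The loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ satisfies $|\ell(p,y)-\ell(q,y)|\le L|p-q|$. It need not be convex or smooth. We abbreviate $\ell_M(z)=\ell(\Tr(M\rho),y)$.

\subsection{Three Risk Quantities}

The population risk, the ideal empirical risk, and the observed risk are
\[
  R_\ell(M)=\E_{z\sim\mathcal P}\,\ell_M(z),\qquad
  \hat R_{n,\ell}(M)=\frac1n\sum_{i=1}^n\ell_M(z_i),\qquad
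  \hat R_{n,S,\ell}(M)=\frac1n\sum_{i=1}^n\ell(\hat p_i,y_i).
\]

\subsection{Two-Gap Structure and Main Bound}

We first treat the gap between $R_\ell$ and $\hat R_{n,\ell}$. For $n\ge0$ and a Hermitian $d\times d$ matrix $A$, put
\begin{align*}
  F_n(A)&=\sup_{M\in\POVM}\Bigl\{\Tr\bigl((2M-I)A\bigr)
          +\sum_{i=1}^n\bigl(R_\ell(M)-\ell_M(z_i)\bigr)\Bigr\},\\
  X_n(A)&=F_n(A)-\sqrt{d\,\bigl(\|A\|_F^2+nL^2\bigr)} .
\end{align*}
For $n\ge1$, the largest finite-sample gap is $F_n(0)/n=L\sqrt{d/n}+X_n(0)/n$.

\begin{proposition}[Uniform gap with a linear term]\label{prop:main}
For all $n\ge0$, all Hermitian $A$, and all $t\ge0$,
\[
  \E\,e^{tX_n(A)}\le e^{nt^2/8}.
\]
\end{proposition}

\noindent\textit{Proof sketch.}
Let $\E_z$ average over the last example $z=(\rho,y)$ only. Comparing the maximizer with an independent copy gives
\begin{equation}
  \E_z\,F_n(A)\le\E_z\,\frac{F_{n-1}(A+L\rho)+F_{n-1}(A-L\rho)}2 .
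  \label{eq:step}
\end{equation}
By the parallelogram law, $X_n$ obeys the same inequality. Hoeffding's lemma transfers it to exponential moments at the price of a factor $e^{t^2/8}$, and $X_0\le0$ starts the induction. Appendix~\ref{app:prop} has the details.\hfill$\square$

\medskip
Adding the gap between $\hat R_{n,\ell}$ and $\hat R_{n,S,\ell}$ gives the main result (Appendix~\ref{app:main}).

\begin{theorem}[Generalization bound with finite shots]\label{thm:main}
Let $n,S\ge1$ and $0<\delta<1$, and let $M\in\POVM$ be chosen independently of the evaluation shots. With probability at least $1-\delta$,
\begin{equation}
  R_\ell(M)\le\hat R_{n,S,\ell}(M)+L\sqrt{\frac dn}
  +\sqrt{\Bigl(\frac{L^2}S+\frac1n\Bigr)\frac{\log(2/\delta)}2}.
  \label{eq:main}
\end{equation}
In particular, \eqref{eq:catak} holds with probability at least $1-\delta$.
\end{theorem}

The next statement is not needed for~\eqref{eq:catak}. It shows that Proposition~\ref{prop:main} also suffices for the revised theorem of~\cite{catakrev}, from which we take the treatment of the shots (Appendix~\ref{app:curvature}). Let $\lambda\ge0$ be such that $\ell(p,y)+\lambda p^2/2$ is convex in $p$ for both labels, with $\lambda=\infty$ if there is no such number.

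\begin{theorem}[Curvature-dependent bound]\label{thm:curvature}
In the setting of Theorem~\ref{thm:main}, suppose that all $nS$ outcomes are independent given the sample and $M$. Put $b_S=\min\{L/(2\sqrt S),\,\lambda/(8S)\}$. With probability at least $1-\delta$,
\[
  R_\ell(M)\le\hat R_{n,S,\ell}(M)+L\sqrt{\frac dn}+b_S
  +\sqrt{\Bigl(\frac{L^2}{nS}+\frac1n\Bigr)\frac{\log(1/\delta)}2}.
\]
\end{theorem}

The error terms here sum to at most $2L\sqrt{d/n}+b_S+L\sqrt{\log(2/\delta)/(2nS)}+\sqrt{\log(2/\delta)/(2n)}$, which is the bound of~\cite[Theorem~3.1]{catakrev}.

\subsection{Budget Allocation}

Let $L>0$ and $c=\sqrt{\log(2/\delta)/2}$. When $S=B/n$, the error terms of~\eqref{eq:main} sum to at most $(L\sqrt d+c)/\sqrt n+Lc\sqrt{n/B}$. The product of these two summands does not depend on $n$, so their sum is smallest, over real $n>0$, when they are equal. This occurs at
\[
  n^*=\Bigl(\frac{\sqrt d}{c}+\frac1L\Bigr)\sqrt B,
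  \qquad\text{with value}\qquad
  2\sqrt{Lc\,(L\sqrt d+c)}\;B^{-1/4}.
\]
Equating the summands of the surrogate $2L\sqrt{d/n}+L\sqrt{n\log(4B/\delta)/(2B)}$ in the same way recovers the rule $n=2\sqrt{2dB/\log(4B/\delta)}$ of~\cite[Theorem~3.2]{catak}.

% ============================================================
\section{Discussion}
\label{sec:discussion}
% ============================================================

\subsection{Sources of the Simplification}

Written out in full, the earlier proof passes over the sample four times. A martingale argument compares the uniform gap with its mean. A ghost sample and $n$ random signs bound that mean by the Rademacher complexity of the losses. An induction replaces the losses by the scores. A spectral and second-moment computation then bounds the complexity of the scores.

The present proof passes over the sample once. Inequality~\eqref{eq:step} takes about as much work as one step of the proof of the contraction lemma, but it applies to the centered loss $R_\ell(M)-\ell_M(z)$ directly. The symmetrization stage and both Rademacher complexities therefore disappear. Moreover, the right side of~\eqref{eq:step} is again of the form $F_{n-1}(\cdot)$, so concentration and the dependence on $d$ each take one further inequality within the same step. Since the outcome is an exponential moment bound, the shots contribute only a multiplicative factor, and the failure probability need not be divided among events.

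\subsection{Limitations}

\paragraph{L1. Fresh shots.}
As in~\cite{catak,catakrev}, the evaluation shots may not be used to select $M$. We do not address the open problem of adaptive training posed there.

\paragraph{L2. Linear scores.}
The induction uses the linearity of the score and the norm bounds~\eqref{eq:norms}. It does not replace the Rademacher method for general hypothesis classes.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

Once a free linear term is added to the generalization gap, the training examples can be removed one at a time. This gives a self-contained proof of the finite-shot bound of~\cite{catak}, and of its revision~\cite{catakrev}, for every data distribution, every bounded Lipschitz loss, and every measurement evaluated with fresh shots.

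\newpage
\appendix

% ============================================================
\section{Proof of Proposition~\ref{prop:main}}
\label{app:prop}
% ============================================================

\noindent\textbf{Hoeffding's lemma~\cite{hoeffding}.}
If $Y$ takes values in an interval of length $1$, then
\begin{equation}
  \E\,e^{tY}\le e^{t\,\E Y+t^2/8}\qquad(t\in\mathbb R).
  \label{eq:hoeffding}
\end{equation}
Indeed, $\psi(t)=\log\E e^{tY}$ has $\psi(0)=0$ and $\psi'(0)=\E Y$, and $\psi''(t)\le1/4$ because it is the variance of $Y$ under the law reweighted by $e^{tY}$.

\begin{appprop}[restated]
$\E\,e^{tX_n(A)}\le e^{nt^2/8}$ for all $n\ge0$, Hermitian $A$, and $t\ge0$.
\end{appprop}

\begin{proof}
The expression maximized in $F_n$ is continuous in $M$. By monotone convergence along a countable dense subset of $\POVM$, we may therefore take all suprema over one fixed finite set of measurements. Maximizers then exist, and they are measurable if ties are broken in a fixed order. We use induction on $n$, for all $A$ at once.

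\medskip\noindent\textbf{Step 1: No examples.}
By Cauchy--Schwarz and~\eqref{eq:norms}, $F_0(A)\le\sqrt d\,\|A\|_F$. Hence $X_0(A)\le0$.

\medskip\noindent\textbf{Step 2: Removing the last example.}
Let $n\ge1$. Fix $z_1,\dots,z_{n-1}$, write $z=(\rho,y)$ for $z_n$, and set
\[
  g(N)=\Tr\bigl((2N-I)A\bigr)+\sum_{i<n}\bigl(R_\ell(N)-\ell_N(z_i)\bigr).
\]
Let $M=M(z)$ attain $F_n(A)=g(M)+R_\ell(M)-\ell_M(z)$. Let $M'$ have the same law as $M$ and be independent of $z$. Then $\E g(M)=\E g(M')$ and $\E R_\ell(M)=\E R_\ell(M')=\E\ell_{M'}(z)$, so
\[
  \E_z\,F_n(A)=\E_{z,M'}\Bigl[\frac{g(M)+g(M')}2+\ell_{M'}(z)-\ell_M(z)\Bigr].
\]
Rename the pair $M,M'$ as $M_+,M_-$, in such an order that $\Tr(M_+\rho)\ge\Tr(M_-\rho)$. The difference of the two losses is at most $L\Tr((M_+-M_-)\rho)$. The bracket is therefore at most
\[
  \frac12\sum_\pm\Bigl[g(M_\pm)\pm L\Tr\bigl((2M_\pm-I)\rho\bigr)\Bigr]
  \le\frac12\sum_\pm F_{n-1}(A\pm L\rho),
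\]
which proves~\eqref{eq:step}.

\medskip\noindent\textbf{Step 3: Closing the induction.}
Concavity of the square root, the parallelogram law, and $\|\rho\|_F\le1$ give
\[
  \frac12\sum_\pm\sqrt{\|A\pm L\rho\|_F^2+(n-1)L^2}\le\sqrt{\|A\|_F^2+nL^2}.
\]
Thus~\eqref{eq:step} also holds with $X$ in place of $F$. Since $0\le\ell\le1$, the value $X_n(A)$ stays in an interval of length $1$ as $z$ varies. By~\eqref{eq:hoeffding}, followed by~\eqref{eq:step} for $X$ and Jensen's inequality,
\[
  \E_z\,e^{tX_n(A)}
  \le e^{t^2/8}\,e^{t\,\E_zX_n(A)}
  \le e^{t^2/8}\,\E_z\,\frac12\sum_\pm e^{tX_{n-1}(A\pm L\rho)} .
\]
Now average over $z_1,\dots,z_{n-1}$. These are independent of $\rho$, so the induction hypothesis applies to $A\pm L\rho$ for each fixed $\rho$. It gives $\E e^{tX_n(A)}\le e^{t^2/8}e^{(n-1)t^2/8}$.
\end{proof}

% ============================================================
\section{Proof of Theorem~\ref{thm:main}}
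\label{app:main}
% ============================================================

\noindent\textbf{Setup.}
Put $\Delta=R_\ell(M)-\hat R_{n,S,\ell}(M)-L\sqrt{d/n}$ and $W=\hat R_{n,\ell}(M)-\hat R_{n,S,\ell}(M)$. However $M$ was chosen, the definition of $X_n$ gives
\begin{equation}
  \Delta\le X_n(0)/n+W .
  \label{eq:split}
\end{equation}
Let $\E_{\mathrm{sh}}$ denote expectation over the shots, given the sample and $M$.

\begin{apptheorem}[restated]
Let $v=L^2/S+1/n$ and $u=\sqrt{v\log(2/\delta)/2}$. Then $\Pr(\Delta>u)\le\delta$, and $\Delta\le u$ implies~\eqref{eq:catak}.
\end{apptheorem}

\begin{proof}
Let $t\ge0$. Applying~\eqref{eq:hoeffding} to each of the $S$ outcomes for $\rho_i$ gives $\E_{\mathrm{sh}}e^{\pm tL(\hat p_i-p_i)}\le e^{t^2L^2/(8S)}$. Since $W\le\frac1n\sum_iL|\hat p_i-p_i|$, convexity and $e^{|x|}\le e^x+e^{-x}$ yield
\[
  \E_{\mathrm{sh}}\,e^{tW}\le\frac1n\sum_{i=1}^n\E_{\mathrm{sh}}\,e^{tL|\hat p_i-p_i|}
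  \le2e^{t^2L^2/(8S)} .
\]
By~\eqref{eq:split} and Proposition~\ref{prop:main} with parameter $t/n$, we obtain $\E e^{t\Delta}\le2e^{t^2v/8}$. Markov's inequality with $t=4u/v$ gives
\[
  \Pr(\Delta>u)\le2e^{-2u^2/v}=\delta .
\]
Finally, $u\le L\sqrt{\log(2/\delta)/(2S)}+\sqrt{\log(2/\delta)/(2n)}$, so $\Delta\le u$ implies~\eqref{eq:catak} term by term.
\end{proof}

% ============================================================
\section{Proof of Theorem~\ref{thm:curvature}}
\label{app:curvature}
% ============================================================

\noindent\textbf{Setup.}
We keep the notation of Appendix~\ref{app:main} and change only the estimate for $W$, following~\cite{catakrev}.

\begin{apptheorem}[restated]
Let $v=L^2/(nS)+1/n$ and $u=\sqrt{v\log(1/\delta)/2}$. If all $nS$ outcomes are conditionally independent, then $\Pr(\Delta>b_S+u)\le\delta$.
\end{apptheorem}

\begin{proof}
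\textbf{Step 1: Bias.}
Given the sample and $M$, the estimate $\hat p_i$ has mean $p_i$ and variance at most $1/(4S)$. Hence $\ell(p_i,y_i)-\E_{\mathrm{sh}}\ell(\hat p_i,y_i)\le L\,\E_{\mathrm{sh}}|\hat p_i-p_i|\le L/(2\sqrt S)$. For finite $\lambda$, Jensen's inequality for $\ell(p,y_i)+\lambda p^2/2$ bounds the same difference by $\lambda/(8S)$. So $\E_{\mathrm{sh}}W\le b_S$.

\medskip\noindent\textbf{Step 2: Fluctuation.}
Changing one outcome changes $W$ by at most $L/(nS)$, and this remains true after averaging over any of the other outcomes. Integrating out the outcomes one at a time with~\eqref{eq:hoeffding}, rescaled to this interval length, gives
\[
  \E_{\mathrm{sh}}\,e^{tW}\le e^{tb_S+t^2L^2/(8nS)}\qquad(t\ge0).
\]

\medskip\noindent\textbf{Combining.}
By~\eqref{eq:split} and Proposition~\ref{prop:main}, $\E e^{t(\Delta-b_S)}\le e^{t^2v/8}$. Markov's inequality with $t=4u/v$ gives $\Pr(\Delta>b_S+u)\le e^{-2u^2/v}=\delta$.
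\end{proof}

\end{document}
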